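# An Elementary Proof of Near-Minimax Optimality for Distributional Reinforcement Learning with a Generative Model

Claude

*Autonomous unpublished manuscript*

## Abstract

We give a short, self-contained proof of the theorem of Rowland et al. (2024) that the direct categorical fixed-point algorithm estimates return distributions at the minimax rate, up to logarithmic factors. The proof subtracts a multiple of the Gini deviation from the Wasserstein error, and shows that the difference satisfies a one-step Bellman inequality. The only concentration bound it needs is derived from $e^{s-s^2}\le 1+s$. The argument also strengthens the theorem: it covers every accuracy level, uses fewer categories, and requires only $8\varepsilon^{-2}(1-\gamma)^{-3}\log(2|\mathcal X|/\delta)$ samples per state.

## 1 Introduction

Distributional reinforcement learning (RL) estimates the law of the random return from each state (Bellemare et al., 2017). With a generative model, estimating even the mean of this law to accuracy $\varepsilon$ takes on the order of $\varepsilon^{-2}(1-\gamma)^{-3}$ samples per state (Azar et al., 2013). Zhang et al. (2023) asked whether as many samples suffice for the whole law, in Wasserstein distance. Rowland et al. (2024) proved that they do, using their *direct categorical fixed-point algorithm* (DCFP).

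Their proof passes to the Cramér distance, applies a Bernstein inequality in Hilbert space, and then uses further concentration bounds to exchange a population variance for an empirical one. To sum these variances over time, it constructs a second Bellman equation, whose solution is a distribution over distributions, and proves an approximate reverse-contraction bound for the categorical update.

We give a proof that needs none of these steps. It rests on the observation that a categorical update multiplies Wasserstein distances by *at most* $\gamma$, and multiplies the Gini deviation $\int F(1-F)$ by *at least* $\gamma$. Sampling error can be bounded in terms of Gini deviations, and the two quantities then combine into a single recursion, which we solve by taking a maximum over states.

## 2 Background

We work with a Markov reward process with finite state space $\mathcal X$, transition matrix $P$, known rewards $r:\mathcal X\to[0,1]$, and discount $\gamma\in[0,1)$. Write
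$$H=(1-\gamma)^{-1},$$
and let $\mathscr P$ be the set of probability distributions on $[0,H]$. The return distribution $\eta^*(x)\in\mathscr P$ is the law of $\sum_{t\ge0}\gamma^t r(X_t)$ for the chain started at $X_0=x$. Writing $F_\nu$ for the CDF of $\nu$, the Wasserstein-1 distance is
$$w_1(\nu,\nu')=\int_0^H|F_\nu(t)-F_{\nu'}(t)|\,\mathrm dt .$$

### 2.1 The generative model

At each state $x$ we are given $N$ independent draws $X^x_1,\dots,X^x_N$ from $P(\cdot|x)$. Their empirical distribution is denoted by $\hat P(\cdot|x)$.

### 2.2 Categorical fixed points

**Projection.** Fix $m\ge2$, and let $\Delta=H/(m-1)$ and $z_j=(j-1)\Delta$ for $j=1,\dots,m$. To *round* a point $z\in[z_j,z_{j+1}]$, move it to $z_{j+1}$ with probability $(z-z_j)/\Delta$, and to $z_j$ otherwise. The categorical projection $\Pi_m\nu$ is the law of a rounded draw from $\nu$. The categorical update at $x$ is
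$$B_x\nu=\Pi_m\,\mathrm{Law}\big(r(x)+\gamma Z\big),\qquad Z\sim\nu .$$
This is linear in $\nu$, and maps $\mathscr P$ into itself because $1+\gamma H=H$.

**The DCFP algorithm.** Given a transition matrix $Q$, DCFP solves
$$\eta(x)=\sum_{y\in\mathcal X}Q(y|x)\,B_x\eta(y)\qquad(x\in\mathcal X),\tag{1}$$
as a linear system in the CDF values of $\eta$ on the grid, with each total mass fixed at $1$. The solution is unique and consists of probability distributions; we include the short verification in Appendix B.2. We write $\eta_{\mathrm C}$ for the solution with $Q=P$. The output of *model-based DCFP* is the solution $\hat\eta$ with $Q=\hat P$.

## 3 Sample complexity analysis

We prove the following.

**Theorem 3.1.** *Let $\varepsilon\in(0,H]$ and $\delta\in(0,1)$. If*
$$m\ge 2H^{3/2}\varepsilon^{-1}+1\qquad\text{and}\qquad N\ge 8H^3\varepsilon^{-2}\log(2|\mathcal X|/\delta),$$
*then with probability at least $1-\delta$,*
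$$\max_{x\in\mathcal X}w_1(\eta^*(x),\hat\eta(x))\le\varepsilon .$$

This contains the main result of Rowland et al. (2024, Theorem 5.1), which reaches the same conclusion for $\varepsilon<H^{1/2}$, $m\ge4H^2\varepsilon^{-2}+1$, and $N=\Omega(H^3\varepsilon^{-2}\,\mathrm{polylog}(|\mathcal X|/\delta))$. Indeed, $\varepsilon<H^{1/2}$ gives $4H^2\varepsilon^{-2}>2H^{3/2}\varepsilon^{-1}$, so their condition on $m$ implies ours. Theorem 3.1 also answers their question of whether the restriction on $\varepsilon$ can be removed.

### 3.1 Structure of the proof of Theorem 3.1

The proof uses three lemmas, each proved from first principles in Appendix B.

**Reduction to the categorical fixed point.** Rounding errors have conditional mean zero, so their variances add across time steps. This gives the following bound.

**Lemma 3.2.** *For every $x\in\mathcal X$,*
$$w_1(\eta^*(x),\eta_{\mathrm C}(x))\le\frac{H^{3/2}}{2(m-1)} .$$

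Under the assumption on $m$, the right-hand side is at most $\varepsilon/4$. It remains to show that $\hat\eta$ is within $3\varepsilon/4$ of $\eta_{\mathrm C}$.

**The Gini deviation.** We measure the spread of $\nu\in\mathscr P$ by its *Gini deviation*
$$g(\nu)=\int_0^HF_\nu(t)\big(1-F_\nu(t)\big)\,\mathrm dt\ \in\ [0,H/4].$$
The categorical update satisfies opposite inequalities for $w_1$ and $g$.

**Lemma 3.3.** *For all $x\in\mathcal X$ and $\nu,\nu'\in\mathscr P$,*
$$w_1(B_x\nu,B_x\nu')\le\gamma\,w_1(\nu,\nu')\qquad\text{and}\qquad g(B_x\nu)\ge\gamma\,g(\nu).$$

**Concentration.** If the components of a mixture differ greatly, then the mixture is much more spread out than they are on average. This excess spread controls the error made by sampling the components.

**Lemma 3.4.** *Let $\nu_1,\dots,\nu_N$ be i.i.d. random elements of a finite subset of $\mathscr P$, with mean $\nu$ and average $\bar\nu=\frac1N\sum_i\nu_i$. For any fixed $\lambda\in(0,1]$ and $\delta\in(0,1)$, with probability at least $1-\delta$,*
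$$w_1(\bar\nu,\nu)\le\lambda\Big(g(\nu)-\frac1N\sum_{i=1}^Ng(\nu_i)\Big)+\frac{4H\log(2/\delta)}{\lambda N}.$$

### 3.2 A Bellman inequality for the offset error

We now complete the proof of Theorem 3.1. Set
$$\lambda=\frac\varepsilon H,\qquad c=\frac{4H\log(2|\mathcal X|/\delta)}{\lambda N},$$
so that $\lambda\in(0,1]$, and $Hc\le\varepsilon/2$ by the assumption on $N$. Define the *offset error*
$$u(x)=w_1(\hat\eta(x),\eta_{\mathrm C}(x))-\lambda\,g(\eta_{\mathrm C}(x)).$$

For each $x$, the distributions $\nu_i=B_x\eta_{\mathrm C}(X^x_i)$ are i.i.d., since $\eta_{\mathrm C}$ does not depend on the data. Their mean is $\eta_{\mathrm C}(x)$ by Equation (1), and their average is $\bar\nu_x=\sum_y\hat P(y|x)B_x\eta_{\mathrm C}(y)$. Apply Lemma 3.4 at each state with failure probability $\delta/|\mathcal X|$. By a union bound, with probability at least $1-\delta$ we have, for all $x$,
$$
\begin{aligned}
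u(x)&\overset{(a)}\le\sum_y\hat P(y|x)\,w_1\big(B_x\hat\eta(y),B_x\eta_{\mathrm C}(y)\big)+w_1(\bar\nu_x,\eta_{\mathrm C}(x))-\lambda\,g(\eta_{\mathrm C}(x))\\
&\overset{(b)}\le\sum_y\hat P(y|x)\Big[w_1\big(B_x\hat\eta(y),B_x\eta_{\mathrm C}(y)\big)-\lambda\,g\big(B_x\eta_{\mathrm C}(y)\big)\Big]+c\\
&\overset{(c)}\le\gamma\sum_y\hat P(y|x)\,u(y)+c .
\end{aligned}
$$
Step (a) uses Equation (1) for $\hat\eta$ and the triangle inequality in $L^1$, step (b) is Lemma 3.4, and step (c) is Lemma 3.3.

Maximising over states gives $\max u\le\gamma\max u+c$, and so $\max u\le Hc\le\varepsilon/2$. Since $\lambda g\le\varepsilon/4$, we obtain $w_1(\hat\eta(x),\eta_{\mathrm C}(x))\le3\varepsilon/4$ for every $x$. Together with Lemma 3.2, this proves Theorem 3.1. $\square$

**Extension to the unprojected estimator.** Lemma 3.3 holds with equality when $\Pi_m$ is replaced by the identity. Equation (1) is then solved by the exact return distributions under $Q$, and the argument above applies unchanged. Hence the return distributions of the empirical model $\hat P$, which form the estimator of Zhang et al. (2023), satisfy the guarantee of Theorem 3.1 with the same $N$.

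## 4 Conclusion

The near-minimax optimality of DCFP follows from a single Bellman inequality for the Wasserstein error offset by the Gini deviation. The offset in Lemma 3.4 is an *empirical* average, so it propagates through the same matrix $\hat P$ as the error does. No comparison of variances under $P$ and $\hat P$ is needed, and this is also why the restriction $\varepsilon<(1-\gamma)^{-1/2}$ disappears.

Our argument bypasses the intermediate Cramér-distance bound of Rowland et al. (2024), and does not reprove it. It would be interesting to know whether a similar offset shortens the analysis in that metric, or the analysis of model-free algorithms.

## References

M. G. Azar, R. Munos, and H. J. Kappen. Minimax PAC bounds on the sample complexity of reinforcement learning with a generative model. *Machine Learning*, 2013.

M. G. Bellemare, W. Dabney, and R. Munos. A distributional perspective on reinforcement learning. *ICML*, 2017.

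N. Cesa-Bianchi, Y. Mansour, and G. Stoltz. Improved second-order bounds for prediction with expert advice. *Machine Learning*, 2007.

M. P. Connolly, N. J. Higham, and T. Mary. Stochastic rounding and its probabilistic backward error analysis. *SIAM Journal on Scientific Computing*, 2021.

X. Fan, I. Grama, and Q. Liu. Exponential inequalities for martingales with applications. *Electronic Journal of Probability*, 2015.

E. C. Kaya and A. Hashemi. A sharp finite-iteration theory for asynchronous categorical distributional temporal-difference learning. arXiv:2605.06866, 2026.

G. Li, Y. Wei, Y. Chi, and Y. Chen. Breaking the sample size barrier in model-based reinforcement learning with a generative model. arXiv:2005.12900, 2020.

Y. Luo, G. Liu, P. Poupart, and Y. Pan. An alternative to variance: Gini deviation for risk-averse policy gradient. *NeurIPS*, 2023.

Y. Peng, L. Zhang, and Z. Zhang. Statistical efficiency of distributional temporal difference learning and Freedman's inequality in Hilbert spaces. arXiv:2403.05811, 2024.

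M. Rowland, M. G. Bellemare, W. Dabney, R. Munos, and Y. W. Teh. An analysis of categorical distributional reinforcement learning. *AISTATS*, 2018.

M. Rowland, R. Dadashi, S. Kumar, R. Munos, M. G. Bellemare, and W. Dabney. Statistics and samples in distributional reinforcement learning. *ICML*, 2019.

M. Rowland, L. K. Wenliang, R. Munos, C. Lyle, Y. Tang, and W. Dabney. Near-minimax-optimal distributional reinforcement learning with a generative model. *NeurIPS*, 2024. arXiv:2402.07598.

M. J. Sobel. The variance of discounted Markov decision processes. *Journal of Applied Probability*, 1982.

L. Zhang, Y. Peng, J. Liang, W. Yang, and Z. Zhang. Estimation and inference in distributional reinforcement learning. arXiv:2309.17262, 2023.

M. Zurek and Y. Chen. Bellman residual bracketing: Resolving the sample complexity of discounted and average-reward RL. arXiv:2611.19566, 2026.

---

# Appendices

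- Appendix A discusses earlier work and the origins of the tools we use.
- Appendix B proves Lemmas 3.2–3.4, and checks that DCFP is well defined.

## A Related work

**Sample complexity of distributional RL.** The closest work is that of Rowland et al. (2024). The algorithm and the rate are theirs, and we follow them in splitting the error at $\eta_{\mathrm C}$ and propagating it through $\hat P$. Our offset is related to their *local squared-Cramér variation* by the identity
$$g(\nu)-\mathbb E[g(\nu_1)]=\int_0^H\mathrm{Var}\big(F_{\nu_1}(t)\big)\,\mathrm dt .$$
With the choice of $\nu_i$ in Section 3.2, the bracket in Lemma 3.4 is therefore an unbiased estimate of that variation.

Peng et al. (2024) and Kaya and Hashemi (2026) obtain the same rate, up to logarithmic factors, for model-free temporal-difference algorithms. Both work in Cramér distance and use a Freedman inequality in Hilbert space. The latter bound the total variance through a martingale of conditional CDFs.

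**The number of categories.** The reduction in Appendix E.1 of Rowland et al. (2024) invokes their Cramér bound at accuracy $\varepsilon H^{-1/2}$. As written, this calls for $m\ge4H^3\varepsilon^{-2}+1$, a factor of about $H$ more than their Wasserstein theorem assumes. Kaya and Hashemi (2026) impose this larger condition explicitly. Lemma 3.2 shows that the originally stated condition is sufficient.

**Mean-return estimation.** The idea of summing one-step variances through a Bellman equation comes from Sobel (1982) and Azar et al. (2013), and $g$ plays the part that the variance of the return plays there. For mean returns, Li et al. (2020) covered the full range of $\varepsilon$. Zurek and Chen (2026) did so with a sharp logarithmic factor, using among other tools a Bernstein bound with the variance taken under the empirical model.

**Origins of the tools.** The cell-averaging description of $\Pi_m$ in Equation (2) is due to Rowland et al. (2018). That $\Pi_m$ preserves means and does not expand $w_1$ is also known (see Rowland et al., 2019). The square-root accumulation of stochastic rounding errors is familiar in numerical analysis (Connolly et al., 2021). The Gini deviation is classical, and has been used in RL as a risk measure (Luo et al., 2023).

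The inequality $e^{s-s^2}\le1+s$ appears in Cesa-Bianchi et al. (2007), and inequalities of this type are a standard route to bounds with an empirical variance (Fan et al., 2015). Averaging an exponential moment by Jensen's inequality is likewise standard. Our contribution is the use of the Gini deviation as an offset, in Lemma 3.4 and Section 3.2, together with the coupling bound of Lemma 3.2.

## B Proofs of results in Section 3

### B.1 Proof of Lemma 3.2

For each state $y$, choose a coupling $(Z_y,G_y)$ of $\eta_{\mathrm C}(y)$ and $\eta^*(y)$ that minimises $\mathbb E[(Z_y-G_y)^2]$; one exists by compactness. Let $b$ be the largest of these minima.

Fix $x$, draw $X'\sim P(\cdot|x)$ independently of these couplings, and set
$$Y=r(x)+\gamma Z_{X'},\qquad G=r(x)+\gamma G_{X'} .$$
Let $Z$ be obtained by rounding $Y$ with fresh randomness. Then $Z\sim\eta_{\mathrm C}(x)$ by Equation (1), and $G\sim\eta^*(x)$ by the Markov property. Given $(Y,G)$ with $Y\in[z_j,z_{j+1}]$, the error $Z-Y$ has mean zero and variance $(Y-z_j)(z_{j+1}-Y)\le\Delta^2/4$. Therefore
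$$\mathbb E[(Z-G)^2]=\mathbb E[(Z-Y)^2]+\mathbb E[(Y-G)^2]\le\Delta^2/4+\gamma^2b .$$
As $x$ was arbitrary, $b\le\Delta^2/4+\gamma^2b$, and so $b\le H\Delta^2/4$. Finally,
$$w_1(\eta^*(x),\eta_{\mathrm C}(x))\le\int_0^H\mathbb E\big|\mathbf 1\{G_x\le t\}-\mathbf 1\{Z_x\le t\}\big|\,\mathrm dt=\mathbb E|Z_x-G_x|\le\sqrt b\le\frac{H^{3/2}}{2(m-1)}.\qquad\square$$

### B.2 Proof of Lemma 3.3

The integrands defining $w_1$ and $g$ vanish outside $[0,H]$, so both integrals may be taken over $\mathbb R$. By a change of variables, pushing distributions forward through $z\mapsto r(x)+\gamma z$ multiplies both by exactly $\gamma$. (If $\gamma=0$, both become zero.)

It remains to treat $\Pi_m$. For $t\in[z_j,z_{j+1})$, a point $z$ is rounded to a value at most $t$ with probability $\Delta^{-1}\int_{z_j}^{z_{j+1}}\mathbf 1\{z\le s\}\,\mathrm ds$. Integrating over $z$ with respect to $\nu$ gives
$$F_{\Pi_m\nu}(t)=\frac1\Delta\int_{z_j}^{z_{j+1}}F_\nu(s)\,\mathrm ds .\tag{2}$$
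So $\Pi_m$ replaces a CDF by its average on each grid cell. The absolute value is convex and $p\mapsto p(1-p)$ is concave, so by Jensen's inequality on each cell, $\Pi_m$ cannot increase $w_1$ and cannot decrease $g$. $\square$

**DCFP is well defined.** The argument for $w_1$ did not use positivity, so it also applies to signed measures of total mass $1$ on the grid. State-indexed collections of these form the affine space in which DCFP solves its linear system. On this space, the right-hand side of Equation (1) is thus a $\gamma$-contraction for $\max_xw_1$, and it preserves the closed subset of collections of probability distributions. By Banach's theorem there is exactly one fixed point, and it lies in that subset.

### B.3 Proof of Lemma 3.4

We use the inequality
$$e^{s-s^2}\le1+s\qquad(s\ge-1/2).\tag{3}$$
It holds because $\log(1+s)-s+s^2$ vanishes at $0$, and its derivative $s(1+2s)/(1+s)$ has the sign of $s$ for $s>-1/2$.

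Let $\phi(p)=p(1-p)$. Fix $t\in[0,H]$ and a sign $\sigma\in\{-1,1\}$, and write $p=F_\nu(t)$ and $D_i=F_{\nu_i}(t)-p$. The $D_i$ are independent, with mean zero and $|D_i|\le1$. Expanding the quadratic $\phi$,
$$W_i:=\sigma D_i+\lambda\big(\phi(p+D_i)-\phi(p)\big)=aD_i-\lambda D_i^2,$$
where $a=\sigma+\lambda(1-2p)$ is non-random and $|a|\le2$. The variable $s_i=\lambda aD_i/4$ satisfies $|s_i|\le1/2$ and $s_i^2\le\lambda^2D_i^2/4$, so $\lambda W_i/4\le s_i-s_i^2$. By Equation (3),
$$\mathbb E\big[e^{\lambda W_i/4}\big]\le1+\mathbb E[s_i]=1,$$
and by independence, $\mathbb E[\exp(\frac\lambda4\sum_iW_i)]\le1$.

The larger of the two values of $\frac1N\sum_iW_i$, over the choice of $\sigma$, is
$$S(t):=|F_{\bar\nu}(t)-F_\nu(t)|-\lambda\Big(\phi(F_\nu(t))-\frac1N\sum_{i=1}^N\phi(F_{\nu_i}(t))\Big).$$
Adding the bounds for the two signs gives $\mathbb E[e^{\lambda NS(t)/4}]\le2$ for every $t$. Jensen's inequality for the uniform distribution on $[0,H]$ now yields
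$$\mathbb E\exp\Big(\frac{\lambda N}{4H}\int_0^HS(t)\,\mathrm dt\Big)\le\frac1H\int_0^H\mathbb E\big[e^{\lambda NS(t)/4}\big]\,\mathrm dt\le2 .$$
By Markov's inequality, with probability at least $1-\delta$,
$$w_1(\bar\nu,\nu)-\lambda\Big(g(\nu)-\frac1N\sum_{i=1}^Ng(\nu_i)\Big)=\int_0^HS(t)\,\mathrm dt\le\frac{4H\log(2/\delta)}{\lambda N}.\qquad\square$$
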